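\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Operator-Norm Error of Gauss--Legendre Splitting\\
for the Schr\"odinger Operator on Fine Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximated qHOP of Liu and Zhang is a splitting method for $-\Delta+V$ that applies the potential at $M$ Gauss--Legendre times per step. We ask how its cost must grow with the number $n$ of grid points per axis when the error is measured in operator norm. For Fourier and uniform $Q^k$ spectral element discretizations, and potentials with absolutely convergent Fourier series, we prove that one step with $M=\exp(O((\log n)^{2/3}))$ reaches any fixed accuracy at any fixed time. The reason is cancellation in exponential sums over Legendre zeros at frequencies that the quadrature does not resolve.

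For the Fourier discretization, a nonconstant trigonometric polynomial potential and a short final time, we also prove lower bounds. Every fixed splitting method with real coefficients needs at least $cn$ steps to reach a small fixed accuracy. One Gauss--Legendre step has error of exact order $M^{-1/3}$ when $CM\le n\le M^{4/3}$. The best forward product formula with $m$ nodes has error of exact order $m^{-1/2}$ when $Cm\le n\le m^{\kappa}$, for any fixed $\kappa$, and explicit nodes from finite fields attain this order. For a small fixed accuracy, the optimal number of nodes is of order $\log n$.
\end{abstract}

\noindent\textbf{Key words.} Schr\"odinger equation, operator splitting, qHOP, Gauss--Legendre quadrature, exponential sums, numerical resonance

\smallskip\noindent\textbf{MSC codes.} 65M15, 65M70, 65D32, 11L07, 81Q05

\section{Introduction}\label{sec:intro}

Splitting methods for $i\partial_t\psi=(-\Delta+V)\psi$ keep their classical order on sufficiently regular solutions, whatever the spatial resolution~\cite{JL,Thal}. An estimate for all initial data at once is more expensive. On a grid with $n$ points per axis, the commutator bounds for the operator-norm error require a number of steps that grows at least linearly in $n$~\cite{AFL,CSTWZ}. The quantum algorithms qHOP~\cite{AFL} and Magnus-2~\cite{FLS} avoid this growth, but they use linear combinations of unitaries and are not product formulas.

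Liu and Zhang~\cite{LZ} replaced qHOP by a product formula that runs on a classical tensor-product solver. This \emph{approximated qHOP} applies the potential at $M$ Gauss--Legendre times in each step, and its Yoshida composition is their \emph{approximated Magnus-2}. In their tests, each made on one initial state, increasing $M$ improves the error constant. They do not examine the dependence on $n$, which was the purpose of qHOP. We therefore ask the following question. \emph{How many propagations does the approximated qHOP need for a given operator-norm accuracy as $n\to\infty$, and can other nodes do better?}

The integrand of the quadrature oscillates at frequencies of order $n$ or more, so one expects that a number of nodes proportional to $n$ is needed. We show that $n^{o(1)}$ nodes suffice. For the Fourier method and for the uniform $Q^k$ spectral element method (SEM), with potentials that have absolutely convergent Fourier series, the error at a fixed final time is at most
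\[
 C\exp\Bigl(-c\,\frac{(\log M)^3}{(\log (M+n))^2}\Bigr)
\]
for any number of steps (Theorem~\ref{thm:qhop}). At these frequencies the polynomial exactness of the Gauss rule plays no role. What matters is that its nodes are unevenly spaced, so that their phases cancel.

We then determine what other nodes can achieve. Call a product formula \emph{forward} if all of its substeps are positive. Under the same assumptions, we construct forward formulas with at most $m$ nodes and error $O(m^{-1/2}\log n/\log m)$ for $n\ge m$ (Theorem~\ref{thm:best}). Our lower bounds concern the Fourier method with a nonconstant trigonometric polynomial potential. For short times they show that this construction is optimal up to a constant when $n$ lies between a large multiple of $m$ and a fixed power of $m$ (Theorem~\ref{thm:lower}). They also show that refining the step at fixed $M$ cannot beat linear growth in $n$ (Theorem~\ref{thm:fixed}). Table~\ref{tab:summary} compares the three strategies.

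\begin{table}[ht]\centering
\caption{Product formulas with $m$ nodes in total. Fourier discretization, nonconstant trigonometric polynomial potential, sufficiently short final time.}\label{tab:summary}
\smallskip
{\small
\begin{tabular}{@{}lcc@{}}
\toprule
Method & Error for $Cm\le n\le m^{4/3}$ & Nodes for a small fixed error\\
\midrule
Fixed $M$ (Strang, Yoshida, \dots) & $\asymp 1$ & $\ge cn$\\
One Gauss--Legendre step, $M=m$ & $\asymp m^{-1/3}$ & $\le\exp(C(\log n)^{2/3})$\\
Best forward formula & $\asymp m^{-1/2}$ & $\asymp\log n$\\
\bottomrule
\end{tabular}}
\end{table}

Several lines of earlier work are relevant. Splitting at Gauss--Legendre times goes back to McLachlan~\cite{McL} and to Laskar and Robutel~\cite{LR}, who studied it for small steps and small perturbations. Resonances caused by a constant step are well known~\cite{WH,DF}; see~\cite{Bal} for a recent analysis on $\R^d$. Unequal steps are used to suppress them in fiber optics~\cite{Bosco}. The best previous dependence on $n$ that we know for product formulas comes from random nodes. The concentration theorem of Chen, Huang, Kueng and Tropp~\cite[Theorem~3]{CHKT}, applied to nodes sampled as in~\cite{KG}, gives error $O(\sqrt{\log n/m})$. Our construction removes the logarithm when $n$ is polynomial in $m$. Kim and Garc\'ia-Pintos~\cite{KG} show that no deterministic formula cancels the error linear in the perturbation for all pairs of matrices. Our lower bounds are quantitative in $m$ and $n$, and for forward formulas they hold for one given Hamiltonian.

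The underlying scalar problem is related to Tur\'an's power sum problem. There the random construction is due to Erd\H{o}s and R\'enyi~\cite{ER}, and the lower bound by moments to Montgomery~\cite{Mont}. The idea of combining Bose--Chowla sets~\cite{BC} with an estimate of Katz~\cite{Katz} to remove the logarithm is Andersson's~\cite{And}. We carry these arguments over to time-ordered products of noncommuting unitaries.

Section~\ref{sec:reduction} reduces the splitting error to a scalar quadrature error. Section~\ref{sec:gauss} treats Gauss--Legendre nodes, and Section~\ref{sec:best} constructs better nodes. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:nodes} supplies the description of the Legendre zeros used in Section~\ref{sec:gauss}.

\section{Reduction to a scalar quadrature error}\label{sec:reduction}

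\subsection{Discretizations and product formulas}

Let $A_0$ be a discretization of $-\Delta$ with $n\ge2$ points per axis. Potentials act by multiplication at the grid points, and $\|\cdot\|$ is the operator norm for the discrete $L^2$ inner product. As in~\cite{LZ}, we split
\[
 H=A+B,\qquad A=A_0+V_1,\qquad B=V_2 .
\]
For $V=\sum_\ell \widehat V_\ell e^{i\ell\cdot x}$ on $\T^d=(\R/2\pi\Z)^d$, put $\|V\|_W=\sum_\ell|\widehat V_\ell|$. A potential on $[0,\pi]^d$ is first extended evenly in each variable. We use two sets of hypotheses.

\begin{description}
\item[Assumption I] (upper bounds). $A_0$ is given by the Fourier pseudospectral method on $\T^d$, or by $Q^k$ SEM with Gauss--Lobatto quadrature on a uniform mesh. In the second case the domain is $\T^d$, or $[0,\pi]^d$ with homogeneous Dirichlet or Neumann conditions. The potentials are real, and $\nu:=\|V_1\|_W+\|V_2\|_W<\infty$.
\item[Assumption II] (lower bounds). $A_0$ is given by the Fourier pseudospectral method, $V_1=0$, and $V_2=V$ is a nonzero real trigonometric polynomial of mean zero.
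\end{description}

Assumption~II is a special case of Assumption~I. Every potential that is smooth on the closed box is allowed in Assumption~I, because its cosine coefficients are $O(\prod_i(1+|\ell_i|)^{-2})$. Boxes of other sizes are covered by scaling. In the Fourier method $A_0e_\xi=|\xi|^2e_\xi$, where $e_\xi$ is the normalized grid function $e^{i\xi\cdot x}$ and $\xi\in\Z^d\cap(-n/2,n/2]^d$.

\begin{definition}[Product formulas]
A product formula for time $T$ with real nodes $t_1,\dots,t_m$ and real weights $b_1,\dots,b_m$, where $\sum_j b_j=T$, is
\begin{equation}\label{eq:S}
 S=e^{-i(T-t_m)A}e^{-ib_mB}e^{-i(t_m-t_{m-1})A}\cdots e^{-ib_1B}e^{-it_1A}.
\end{equation}
Its error is $\Err(S)=\|S-e^{-iTH}\|$. It is \emph{forward} if $0<t_1<\dots<t_m<T$ and all $b_j>0$.
\end{definition}

Formula~\eqref{eq:S} costs $m+1$ propagations with $A$. Adding a constant to $V_2$ does not change $\Err(S)$, so the mean-zero condition is only a normalization.

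Unless stated otherwise, the positive constants $c,C$ may depend on $d$, $k$, $T$ and the potentials. They never depend on $n$, on the number or position of the nodes, or on the accuracy. We write $a\asymp b$ if $ca\le b\le Ca$.

A Dirichlet or Neumann problem is the restriction of the reflected periodic problem to the grid functions that are odd, or even, in each variable. These subspaces are invariant under $A_0$, $V_1$ and $V_2$. It therefore suffices to prove upper bounds on $\T^d$, and we work there from now on.

For a matrix $X$, let $|X|$ be the matrix of the moduli of its entries.

\begin{lemma}\label{lem:basis}
Under Assumption~I, $A_0$ has an orthonormal eigenbasis, with eigenvalues $\lambda_a$, in which the following hold.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item $\|\,|V_i|\,\|\le C_0\|V_i\|_W$ for $i=1,2$, where $C_0=k^{d/2}$ for SEM and $C_0=1$ for the Fourier method.
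\item The number $\omega_*=\max\{|\lambda_a-\lambda_b|:B_{ab}\ne0\}$ is at most $Cn^2$, with $C$ depending only on $d,k$. Under Assumption~II it is at most $Cn$, with $C$ depending only on $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to consider multiplication by $e^{i\ell\cdot x}$. In the Fourier method this permutes the $e_\xi$. In SEM, the translations by whole cells commute with $A_0$, and their joint eigenspaces have dimension $k^d$. Diagonalize $A_0$ in each of these spaces. Multiplication by $e^{i\ell\cdot x}$ permutes the spaces, and it is unitary because the mass matrix is diagonal. Its matrix thus has one unitary block of size $k^d$ in each block row and block column. Each such block has Frobenius norm $k^{d/2}$.

(b) The first bound follows from the inverse inequality $0\le A_0\le Cn^2$. For the second, if $\xi'\equiv\xi+\ell \pmod n$, then $\bigl||\xi_i'|-|\xi_i|\bigr|\le|\ell_i|$ for each $i$. Hence $\bigl||\xi'|^2-|\xi|^2\bigr|\le n\sum_i|\ell_i|$.
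\end{proof}

\subsection{Two error bounds}

For an operator $X$, write $X(t)=e^{itA_0}Xe^{-itA_0}$. Given a forward formula, set $\mu=\sum_jb_j\delta_{t_j}$ and
\[
 R(\omega,t)=\int_{[0,t]}e^{i\omega s}\,(d\mu(s)-ds),\qquad
 E(t)=\int_{[0,t]}B(s)\,(d\mu(s)-ds).
\]
In the basis of Lemma~\ref{lem:basis},
\begin{equation}\label{eq:entries}
 E(t)_{ab}=B_{ab}\,R(\lambda_a-\lambda_b,t).
\end{equation}
Let $R_*$ be the supremum of $|R(\omega,t)|$ over $|\omega|\le\omega_*$ and $0\le t\le T$.

\begin{lemma}\label{lem:reduction}
Under Assumption~I, let $S$ be a forward formula.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item We have $\sup_t\|E(t)\|\le C_0\|V_2\|_WR_*$ and
\[
 \bigl|\Err(S)-\|E(T)\|\bigr|\le 3T\nu\sup_t\|E(t)\|.
\]
\item If $0<\epsilon\le1$ and $|R(\omega,T)|\le\epsilon T$ for all $|\omega|\le\omega_*+1/(T\epsilon^2)$, then $\Err(S)\le C\epsilon$.
\end{enumerate}
\end{lemma}

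\begin{proof}
(a) The first bound follows from~\eqref{eq:entries} and Lemma~\ref{lem:basis}(a). Let $U(t)=e^{itA_0}e^{-itH}$. Let $Z$ be the right-continuous function with $Z(0)=I$ that solves $Z'=-iV_1(t)Z$ between nodes and satisfies $Z(t_j)=e^{-ib_jB(t_j)}Z(t_j-)$. Then $Z(T)=e^{iTA_0}S$, so $\Err(S)=\|U(T)^*Z(T)-I\|$.

Between nodes, $(U^*Z)'=iU^*B(t)Z$. At $t_j$, the jump of $U^*Z$ equals $-ib_jU(t_j)^*B(t_j)Z(t_j-)$ up to a term of norm at most $b_j^2\|B\|^2/2$. Summing and then integrating by parts gives
\begin{align}
 U(T)^*Z(T)-I&=-i\int U(t)^*\,dE(t)\,Z(t-)+\Gamma\notag\\
 &=-iU(T)^*E(T)Z(T)+i\int (U^*)'EZ\,dt+i\int U^*E\,dZ+\Gamma,\label{eq:parts}
\end{align}
where $\|\Gamma\|\le\frac12\|B\|^2\sum_jb_j^2$. Both $U$ and $Z$ are unitary and have total variation at most $T\nu$. So each integral in~\eqref{eq:parts} has norm at most $T\nu\sup\|E\|$. The jump of $E$ at $t_j$ has norm $b_j\|B\|$, which is at most $2\sup\|E\|$. Hence the same bound holds for $\Gamma$.

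(b) Let $K=|V_1|+|B|$, so that $\|K\|\le C_0\nu$. Expanding in power series gives the entrywise bounds
\[
 |U^*|\le e^{TK},\quad |(U^*)'|\le Ke^{TK},\quad |Z|\le e^{2TK},\quad |dZ|\le Ke^{2TK}(dt+d\mu).
\]
These matrices do not depend on $t$. We may therefore integrate each entry of $|E(t)|$ in~\eqref{eq:parts} before taking the norm, and obtain
\begin{equation}\label{eq:L1}
 \Err(S)\le C\sup_{|\omega|\le\omega_*}\Bigl(|R(\omega,T)|+\int_0^T|R(\omega,t)|\,(dt+d\mu)\Bigr)+C\max_jb_j .
\end{equation}

Rescale time so that $T=1$, and fix $|\omega|\le\omega_*$. On $[0,1]$, the function $R(\omega,\cdot)$ is the convolution of $\mathbf 1_{[0,1]}$ with the measure $e^{i\omega s}(d\mu-\mathbf 1_{[0,1]}ds)$. Since $|R|\le2$, Plancherel's theorem and the hypothesis give
\[
 \int_0^1|R(\omega,t)|^2dt\le C\int_\R\frac{|R(\omega-\sigma,1)|^2}{1+\sigma^2}\,d\sigma
 \le C\epsilon^2+C\int_{|\sigma|>\epsilon^{-2}}\frac{d\sigma}{\sigma^2}\le C\epsilon^2 .
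\]

Next let $\varphi(t)=(\sin y/y)^2$ with $y=(t-a)/(2\epsilon)$. This function is an average of the exponentials $e^{i\sigma(t-a)}$ with $|\sigma|\le1/\epsilon$. Hence $\int\varphi\,d\mu\le\int_\R\varphi\,dt+\epsilon\le C\epsilon$ for every $a$. It follows that $\mu(J)\le C\epsilon$ for every interval $J$ of length at most $\epsilon$. In particular $b_j\le C\epsilon$, and $R(\omega,\cdot)$ varies by at most $C\epsilon$ on $J$. Partitioning $[0,1]$ into intervals with lengths in $[\epsilon/2,\epsilon]$, we get $\int|R|\,d\mu\le C\int|R|\,dt+C\epsilon$. All terms in~\eqref{eq:L1} are therefore $O(\epsilon)$.
\end{proof}

\begin{remark}[Strang splitting with resolved steps]\label{rem:strang}
For the midpoint nodes with step $\Delta t=T/m$, summing a geometric series gives
\[
 R(\omega,j\Delta t)=\Bigl(\frac{\omega\Delta t/2}{\sin(\omega\Delta t/2)}-1\Bigr)\int_0^{j\Delta t}e^{i\omega s}\,ds .
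\]
Thus $R_*\le C\Delta t$ if $\omega_*\Delta t\le\pi$. Under Assumption~II, Strang splitting therefore has error $O(1/m)$ once $m\ge Cn$.
\end{remark}

\section{Convergence of the approximated qHOP}\label{sec:gauss}

Let $x_1<\dots<x_M$ be the zeros of the Legendre polynomial $P_M$. Let $w_j$ be the Gauss weights, normalized to have sum $1$. One step $G_M(\tau)$ of the approximated qHOP is the formula~\eqref{eq:S} for time $\tau$ with $t_j=\tau(1+x_j)/2$ and $b_j=\tau w_j$. One step of the approximated Magnus-2 is $G_M(\gamma_1\tau)G_M(\gamma_2\tau)G_M(\gamma_1\tau)$, where $\gamma_1=1/(2-2^{1/3})$ and $\gamma_2=1-2\gamma_1$.

By Lemma~\ref{lem:reduction}(a), the quantity to estimate is
\begin{equation}\label{eq:D}
 D_M(\omega,y)=\sum_{x_j\le y}w_je^{i\omega x_j}-\frac12\int_{-1}^ye^{i\omega x}\,dx,\qquad -1\le y\le 1.
\end{equation}

\subsection{Exponential sums over Legendre zeros}

All constants in this subsection are absolute. Put
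\[
 \rho=M+\tfrac12,\qquad \phi_t=(t-\tfrac14)\pi/\rho,\qquad \delta(\phi)=\min(\phi,\pi-\phi).
\]
The classical approximation of the zeros by $\cos\phi_j$ has error $O(M^{-2})$, so it says nothing about the phases when $\omega\gg M^2$. We need the exact zeros as values of a smooth function. The next lemma is proved in Appendix~\ref{app:nodes}.

\begin{lemma}\label{lem:nodes}
There is an integer $j_0$ such that, for all large $M$, some smooth decreasing function $X$ on $[\phi_{j_0},\pi-\phi_{j_0}]$ has the following properties.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item $|X^{(s)}(\phi)-\cos^{(s)}\phi|\le CM^{-2}s!\,(10/\delta(\phi))^s$ for all $s\ge0$.
\item For $j_0\le j\le M+1-j_0$, the point $X(\phi_j)$ is a zero of $P_M$ with weight $\frac{\pi}{2\rho}\sin\phi_j+O(M^{-2})$.
\item The remaining zeros have total weight $O(1/M)$.
\end{enumerate}
\end{lemma}

We use four published estimates for $\Sigma=\sum_{j\in I\cap\Z}e^{2\pi if(j)}$. Here $f$ is real and smooth on an interval $I$ of length at most $N$, and $N\ge1$. The first three are due to van der Corput~\cite[Lemmas~4.2, 4.8 and Theorems~5.9, 5.13]{Titch}. The fourth is Vinogradov's estimate, in the form given in~\cite[Lemma~4.1]{MRSTT}.
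\begin{enumerate}[label=(E\arabic*)]
\item If $f'$ is monotone and $|f'|\le\frac12$, then $\Sigma=\int_Ie^{2\pi if}+O(1)$. If in addition $|f'|\ge\lambda>0$, then $\Sigma=O(1/\lambda)$.
\item If $0<\lambda\le|f''|\le h\lambda$, then $\Sigma=O(hN\lambda^{1/2}+\lambda^{-1/2})$.
\item If $0<\lambda\le|f^{(5)}|\le h\lambda$, then $\Sigma=O(h^{1/8}N\lambda^{1/30}+N^{7/8}\lambda^{-1/30})$.
\item Let $N\ge2$, $I\subset[N,2N]$, $F\ge N^4$ and $\alpha\ge1$. Put $\Xi=(\log N)^3/(\log F)^2$ and assume $\log\alpha<10^{-3}\Xi$. Suppose that
\[
 \alpha^{-s^3}F\le \frac{t^s}{s!}|f^{(s)}(t)|\le\alpha^{s^3}F
 \qquad\text{for } t\in I,\quad 1\le s\le10\Bigl\lceil\frac{\log F}{\log N}\Bigr\rceil+1 .
\]
Then $\Sigma=O(\alpha N\exp(-2^{-18}\Xi))$.
\end{enumerate}

\begin{theorem}[Gauss quadrature at unresolved frequencies]\label{thm:sums}
For $M\ge2$, $\omega\in\R$ and $y\in[-1,1]$:
\begin{enumerate}[label=\upshape(\roman*)]
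\item $|D_M(\omega,y)|\le C\bigl(M^{-1/3}+|\omega|^{1/2}/M\bigr)$.
\item $|D_M(\omega,y)|\le C\exp\bigl(-c(\log M)^3/(\log(M+|\omega|))^2\bigr)$.
\item If $|\omega-2\rho|\le1$, then $|D_M(\omega,1)|=\pi\Ai(0)M^{-1/3}+O(M^{-1/2})$. Here $\Ai$ is the Airy function, and $\pi\Ai(0)=1.11\ldots$
\end{enumerate}
\end{theorem}

\begin{proof}
Since $|D_M|\le2$, we may take $M$ large. By conjugation we may take $\omega\ge0$. By Lemma~\ref{lem:nodes}, the sum in~\eqref{eq:D} equals
\begin{equation}\label{eq:model}
 \frac{\pi}{2\rho}\sum_{j\in J}\sin\phi_j\;e^{i\omega X(\phi_j)}+O(1/M)
\end{equation}
for an interval of indices $J$. The integral in~\eqref{eq:D} is $O(1/\omega)$. In the upper bounds we remove the factor $\sin\phi_j$, which has bounded variation, by partial summation.

\medskip\noindent\emph{Part \textup{(i)}.}
For $\omega=0$, expression~\eqref{eq:model} is a Riemann sum for $(1+y)/2$, so $D_M(0,y)=O(1/M)$. Integration by parts then gives $D_M(\omega,y)=O((1+\omega)/M)$. This proves (i) for $\omega\le M^{2/3}$, and (i) is trivial for $\omega\ge M^2$.

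In the remaining range we replace $X$ by $\cos$, at a cost $O(\omega/M^2)=O(\omega^{1/2}/M)$. The phase $f(t)=\frac{\omega}{2\pi}\cos\phi_t$ satisfies
\[
 |f'(t)|=\frac{\omega}{2\rho}\sin\phi_t,\qquad |f''(t)|\asymp\frac{\omega}{M^2}|\cos\phi_t| .
\]
For $0<\sigma\le\frac12$, the indices with $\sigma\le|\cos\phi_j|<2\sigma$ fill at most two intervals of length $O(\sigma M)$. If $\sigma\ge\omega^{-1/3}$, then by (E2) they contribute
\begin{equation}\label{eq:block}
 O\bigl(\sigma^{3/2}\omega^{1/2}/M+(\sigma\omega)^{-1/2}\bigr)
\end{equation}
to~\eqref{eq:model}.

If $\omega\ge M$, sum~\eqref{eq:block} over dyadic $\sigma\ge\omega^{-1/3}$ and bound the other terms trivially. The result is $O(\omega^{1/2}/M+\omega^{-1/3})$. If $M^{2/3}\le\omega\le M$, use~\eqref{eq:block} only for $\sigma=\frac12$, where it is $O(M^{-1/3})$. On the set $|\cos\phi_t|<\frac12$ we have $\omega/(4\rho)\le|f'|\le\frac12$, and $f'$ has two monotone pieces. By (E1) this set contributes $O(1/\omega)$.

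\medskip\noindent\emph{Part \textup{(ii)}.}
For $\omega\le M^{3/2}$, part (i) gives $O(M^{-1/4})$, which suffices. Let $\omega>M^{3/2}$, and let $14\le\alpha\le M^{1/200}$ be a parameter. Discard the indices for which $\phi_j$ is within $2/\alpha$ of $0$, $\pi/2$ or $\pi$. This changes~\eqref{eq:model} by $O(1/\alpha)$. On the two remaining intervals, every derivative of the cosine has modulus between $3/(2\alpha)$ and $1$. By Lemma~\ref{lem:nodes}(a), on these intervals
\begin{equation}\label{eq:Xder}
 1/\alpha\le|X^{(s)}|\le2\qquad\text{whenever}\quad s!\,(5\alpha)^{s+1}\le M .
\end{equation}
Put $F=\omega/(2\pi)$. In each of the following two cases we show that $D_M=O(1/\alpha)$, which proves (ii).

Suppose first that $F\le M^4$, and take $\alpha=M^{1/200}$. Apply (E3) to $f(t)=FX(\phi_t)$, with $h=2\alpha$ and $\lambda\asymp F/(\alpha M^5)$. Then $cM^{-7/2}/\alpha\le\lambda\le C/M$, so
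\[
 \Sigma=O\bigl(\alpha^{1/8}M^{29/30}+\alpha^{1/30}M^{119/120}\bigr)=O(M/\alpha).
\]

Suppose next that $F=M^\kappa$ with $\kappa>4$, and define $\alpha$ by $\log\alpha=2^{-20}\kappa^{-2}\log M$. If $\alpha<14$, the bound $D_M=O(1/\alpha)$ is trivial. Otherwise $\kappa\le\sqrt{\log M}$. For $s\le10\lceil\kappa\rceil+1\le13\kappa$, both $s!\,5^{s+1}$ and $\alpha^{s+1}$ are then at most $M^{1/2}$, so~\eqref{eq:Xder} applies. Take $N=M$ and $f(t)=FX(\phi_{t-M})$. Since $1\le\pi t/\rho\le7$ on $[M,2M]$,
\[
 \alpha^{-s^3}F\le\frac{F}{\alpha\, s!}\le\frac{t^s}{s!}|f^{(s)}(t)|\le2\cdot7^sF\le\alpha^{s^3}F .
\]
Also $\log\alpha=2^{-20}\Xi$. Hence (E4) gives $\Sigma=O(M\alpha^{-3})$.

\medskip\noindent\emph{Part \textup{(iii)}.}
Replace $X$ by $\cos$ at a cost $O(1/M)$, and put $u_t=\pi/2-\phi_t$. For integer $j$, the number $e^{2i\rho u_j}$ does not depend on $j$. Up to this unimodular factor, the main term of~\eqref{eq:model} is
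\[
 \frac{\pi}{2\rho}\sum_ja(u_j)e^{2\pi if(j)},\qquad
 a(u)=\cos u\;e^{i(\omega-2\rho)\sin u},\qquad f(t)=\frac\rho\pi(\sin u_t-u_t).
\]
The derivatives of $a$ are bounded uniformly in $M$. Moreover $f'=1-\cos u_t$ and $|f''|=\frac\pi\rho|\sin u_t|$. By (E2), the terms with $|u_j|>\pi/3$ contribute $O(M^{-1/2})$. By (E1) and partial summation, the other terms contribute
\[
 \frac12\int_{-\pi/3}^{\pi/3}a(u)e^{2i\rho(\sin u-u)}\,du+O(1/M).
\]
The smooth substitution $u-\sin u=z^3/6$ turns the phase into $-\rho z^3/3$, and the new amplitude equals $1$ at $z=0$. By stationary phase, the displayed quantity is $\pi\Ai(0)\rho^{-1/3}+O(\rho^{-2/3})$.
\end{proof}

\subsection{The operator-norm error}

\begin{theorem}[Convergence with $n^{o(1)}$ propagations]\label{thm:qhop}
\leavevmode
\begin{enumerate}[label=\upshape(\roman*)]
\item \textbf{Upper bound.} Under Assumption~I, let $T>0$, $r\ge1$, $\Delta t=T/r$ and $M\ge2$. Then
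\[
 \|G_M(\Delta t)^r-e^{-iTH}\|\le C\,T\|V_2\|_W(1+\nu\Delta t)
 \exp\Bigl(-c\,\frac{(\log M)^3}{(\log(M+n^2\Delta t))^2}\Bigr),
\]
where $c,C$ depend only on $d$ and $k$. The approximated Magnus-2 satisfies the same bound.
\item \textbf{Exact rate.} Under Assumption~II, there is $T_1>0$ depending only on $V$ such that, for each $0<T\le T_1$,
\[
 \|G_M(T)-e^{-iTH}\|\asymp M^{-1/3}\qquad\text{whenever}\quad CM\le n\le M^{4/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For one step of length $\tau>0$ we have
\begin{equation}\label{eq:scale}
 |R(\omega,t)|=\tau\,|D_M(\omega\tau/2,\,2t/\tau-1)| .
\end{equation}

\noindent\emph{Part \textup{(i)}.}
Lemma~\ref{lem:reduction}(a) bounds the error of one step by $C_0\|V_2\|_W(1+3\nu\tau)R_*$. Insert~\eqref{eq:scale}, Theorem~\ref{thm:sums}(ii) and $\omega_*\le Cn^2$. All factors are unitary, so the errors of successive steps at most add. A step of negative length is a step of positive length for $(-A_0,-V_1,-V_2)$, to which the same argument applies. Since $2\gamma_1+|\gamma_2|<5$, the bound for Magnus-2 follows.

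\medskip\noindent\emph{Part \textup{(ii)}.}
Fix $\ell$ with $\widehat V_\ell\ne0$, and let $T\le|\ell|^{-2}$. Since $\omega_*\le Cn\le CM^{4/3}$, Theorem~\ref{thm:sums}(i) gives $\sup_t\|E(t)\|\le C_VTM^{-1/3}$, where $C_V$ depends only on $V$. This proves the upper bound.

The eigenvalues of $A_0$ at $e_{q\ell}$ and $e_{(q+1)\ell}$ differ by $(2q+1)|\ell|^2$. Choose an integer $q\ge0$ such that $T(2q+1)|\ell|^2/2$ is within $1$ of $2\rho$. If the constant $C$ in the statement is large, both modes belong to the grid, and $M\ge C^3$ is large as well. By~\eqref{eq:entries}, \eqref{eq:scale} and Theorem~\ref{thm:sums}(iii), $\|E(T)\|\ge|\widehat V_\ell|TM^{-1/3}$. Lemma~\ref{lem:reduction}(a) now yields
\[
 \Err(G_M(T))\ge\bigl(|\widehat V_\ell|-3T\nu C_V\bigr)TM^{-1/3},
\]
and the bracket is positive for small $T$.
\end{proof}

\begin{remark}[Cost]
For fixed $T$ and $0<\epsilon\le\frac12$, part (i) shows that a single step has error at most $\epsilon$ as soon as
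\[
 M\ge\epsilon^{-C}+\exp\bigl(C(\log n)^{2/3}(\log(1/\epsilon))^{1/3}\bigr).
\]
\end{remark}

\section{Nodes with a smaller error}\label{sec:best}

We now leave the Gauss nodes. The first bound in the next theorem comes from an explicit construction. The second is the bound for random nodes mentioned in the introduction, and we include its short proof.

\begin{theorem}[Order one half]\label{thm:best}
Under Assumption~I, for every $T>0$ and $n\ge m\ge2$ there is a forward formula $S$ with at most $m$ nodes such that
\[
 \Err(S)\le\frac{C}{\sqrt m}\,\min\Bigl\{\frac{\log n}{\log m},\ \sqrt{\log n}\Bigr\}.
\]
Its nodes and weights do not depend on the potentials.
\end{theorem}

\begin{proof}
Rescale time so that $T=1$. Let $\bar\omega=Cn^2$ be a bound for $\omega_*$ that does not depend on the potentials. We may assume $m\ge12$.

\medskip\noindent\emph{Points from a finite field.}
Let $p\ge1$ be the largest integer with $3\cdot4^p\le m$. Let $h\ge2$ be the least integer with $2^{ph}-1\ge\bar\omega+4^p$. Then $h\le C\log n/\log m$.

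Let $q\ge2^p$ be a power of two, put $L=q^h-1$, and let $\gamma$ generate the multiplicative group of $\F_{q^h}$. For $x\in\F_q$, define $y_x\in[0,1)\cap L^{-1}\Z$ by $\gamma^{Ly_x}=\gamma+x$. Katz~\cite[Theorem~1]{Katz} proved that $|\sum_{x\in\F_q}\chi(\gamma+x)|\le(h-1)\sqrt q$ for every nontrivial multiplicative character $\chi$ of $\F_{q^h}$. As observed in~\cite[Lemma~1]{And}, this means that
\begin{equation}\label{eq:katz}
 \Bigl|\frac1q\sum_{x}e^{2\pi ily_x}\Bigr|\le\frac{h-1}{\sqrt q}\qquad\text{for all } l\in\Z\setminus L\Z .
\end{equation}

\medskip\noindent\emph{Passing to real frequencies.}
Let $\Lambda(t)=\max(0,1-|2t-1|)$. On $[0,1]$, the $l$-th Fourier coefficient of $\Lambda(t)e^{i\omega t}$ is $O((1+|\omega-2\pi l|)^{-2})$. Sum this Fourier series over the points $y_x$. We use~\eqref{eq:katz} for $l\notin L\Z$, and the trivial bound for the nonzero multiples of $L$. The result is
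\begin{equation}\label{eq:tent}
 \Bigl|\frac1q\sum_x\Lambda(y_x)e^{i\omega y_x}-\int_0^1\Lambda(t)e^{i\omega t}\,dt\Bigr|\le\frac{Ch}{\sqrt q}
 \qquad\text{for all real }|\omega|\le L .
\end{equation}

\medskip\noindent\emph{Assembling the formula.}
On $[0,1]$ we have the identity
\[
 \Lambda(t)+\frac12\sum_{s=1}^p\bigl(\Lambda(2^st)+\Lambda(2^s(1-t))\bigr)=\min\{1,\,2^{p+1}t,\,2^{p+1}(1-t)\}.
\]
The right side is within $2^{-p}$ of the constant $1$ in $L^1(0,1)$. Replace each tent of width $2^{-s}$, $0\le s\le p$, by the rescaled discrete measure from~\eqref{eq:tent} with $q=2^{2p-s}$. This gives a positive measure on $(0,1)$ with at most $3\cdot4^p\le m$ atoms. For $|\omega|\le\bar\omega+4^p$, it integrates $e^{i\omega t}$ with error at most
\[
 2^{-p}+Ch\sum_{s=0}^p2^{-s}2^{-p+s/2}\le Ch2^{-p}.
\]
In particular its mass is $1+O(h2^{-p})$, and normalizing the mass to $1$ at most doubles the bound. Take the atoms as nodes and their masses as weights. Let $\epsilon=Ch2^{-p}$ with $C\ge1$ large, so that $\epsilon^{-2}\le4^p$. If $\epsilon\le1$, Lemma~\ref{lem:reduction}(b) gives $\Err(S)\le Ch/\sqrt m$. If $\epsilon>1$, this bound is trivial.

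\medskip\noindent\emph{Random nodes.}
Let $b_j=1/m$, and let the $t_j$ be independent and uniform in $((j-1)/m,j/m)$. For fixed $\omega$ and $j$, Hoeffding's inequality gives $\mathbb P(|R(\omega,j/m)|>a)\le4e^{-ma^2/4}$. The function $R$ is $2$-Lipschitz in $\omega$, and it varies by at most $2/m$ as $t$ crosses one cell. So it suffices to control it at $O(m^2\bar\omega)=O(n^4)$ pairs $(\omega,j/m)$. A union bound gives $R_*\le C\sqrt{\log n/m}$ with positive probability, and Lemma~\ref{lem:reduction}(a) applies.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Assumption~II is in force throughout this section. We consider formulas with $\sum_j|b_j|\le\beta$, and constants may also depend on $\beta$. For forward formulas $\beta=T$. Let
\[
 \cL=\{\ell:\widehat V_\ell\ne0\},\qquad \ell_*=\max_{\ell\in\cL}|\ell|,\qquad
 T_0=\min\Bigl\{\frac1{5\|V\|_W},\frac1{4\ell_*^2}\Bigr\}.
\]
Fix $v\in\Z^d$ with $\ell\cdot v\ne0$ for all $\ell\in\cL$, and put $N=\lfloor n/(4|v|)\rfloor+1$.

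\subsection{Transition amplitudes of plane waves}

The exact flow barely scatters a fast plane wave, whereas a product formula with few nodes must scatter some of them. To make this precise, consider the operators $B(t)=e^{-it\Delta}Ve^{it\Delta}$ on $L^2(\T^d)$. They satisfy
\begin{equation}\label{eq:Bt}
 B(t)e_\xi=\sum_{\ell\in\cL}\widehat V_\ell\,e^{it(2\ell\cdot\xi+|\ell|^2)}e_{\xi+\ell},\qquad \xi\in\Z^d .
\end{equation}
On the same space let $U(t)=e^{-it\Delta}e^{-it(-\Delta+V)}$ and $Z=e^{-ib_mB(t_m)}\cdots e^{-ib_1B(t_1)}$. For $\ell\in\cL$ and $q\in\Z$, define
\[
 u_\ell(q)=\langle e_{qv+\ell},U(T)e_{qv}\rangle,\qquad z_\ell(q)=\langle e_{qv+\ell},Ze_{qv}\rangle .
\]

\begin{lemma}\label{lem:amplitudes}
Under Assumption~II:
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item $|z_\ell(q)-u_\ell(q)|\le\Err(S)+C/n$ for $|q|<N$.
\item $|u_\ell(q)|\le C/(1+|q|)$ for all $q$.
\item $\max_{\ell\in\cL}|u_\ell(0)|>0$ for every $0<T\le T_0$, and for almost every $T>0$.
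\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $n>4\ell_*$. Expand $U(T)e_{qv}$ and $Ze_{qv}$ in powers of $V$. Since $|qv|\le n/4$, the terms of degree $s<n/(4\ell_*)$ involve only frequencies $|\xi|<n/2$. These terms are the same on the grid and on the torus. In both settings the term of degree $s$ has norm at most $(\beta\|V\|_W)^s/s!$, so the other terms sum to $O(1/n)$.

(b) Let $\psi_\xi(t)=\langle e_\xi,U(t)e_{qv}\rangle$, so that $|\psi_\xi|\le1$ and $|\psi_\xi'|\le\|V\|_W$. From $U'=-iB(t)U$ and~\eqref{eq:Bt},
\[
 u_\ell(q)=-i\sum_{\ell'\in\cL}\widehat V_{\ell'}\int_0^Te^{it(2q\,\ell'\cdot v+|\ell|^2-|\ell-\ell'|^2)}\,\psi_{qv+\ell-\ell'}(t)\,dt .
\]
Since $\ell'\cdot v\neq0$, one integration by parts gives the bound for large $|q|$. For the remaining $q$ it is trivial.

(c) Choose $\ell$ with $|\widehat V_\ell|$ maximal, and let $T\le T_0$. The term of degree one in $u_\ell(0)$ is $-i\widehat V_\ell\int_0^Te^{it|\ell|^2}dt$, which has modulus at least $\frac34T|\widehat V_\ell|$. The term of degree $s$ is at most $T|\widehat V_\ell|(T\|V\|_W)^{s-1}$ in modulus. The terms with $s\ge2$ therefore total at most $\frac14T|\widehat V_\ell|$.

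For general $T$, consider the function $T\mapsto\langle e_\ell,e^{-iT(-\Delta+V+\|V\|_W)}e_0\rangle$. It is bounded and holomorphic in the lower half-plane, continuous up to the real axis, and not identically zero. Its real zeros thus form a null set.
\end{proof}

\subsection{Methods with a fixed number of stages}

\begin{theorem}[Repeated steps]\label{thm:fixed}
Under Assumption~II, let $T$ be such that $a=\max_\ell|u_\ell(0)|>0$. This includes every $T\le T_0$ and almost every $T>0$. Let $S$ be the $r$-th power of a formula for time $T/r$ with $M$ real nodes, and suppose that the weights of $S$ satisfy $\sum_j|b_j|\le\beta$. Then
\[
 \Err(S)\ge a/8\qquad\text{whenever}\quad n\ge C^Mr .
\]
\end{theorem}

\begin{proof}
Choose $\ell$ with $|u_\ell(0)|=a$. By Lemma~\ref{lem:amplitudes}(b), there is an integer $q_0\ge1$ such that $|u_\ell(q)|\le a/4$ for $q\ge q_0$. By~\eqref{eq:Bt}, conjugating $B(t)$ with $e^{iqv\cdot x}$ multiplies its $\ell'$-th term by $e^{2iqt\,\ell'\cdot v}$. Comparing the unitary factors of $Z$ one at a time gives
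\begin{equation}\label{eq:recurrence}
 |z_\ell(q)-z_\ell(0)|\le C\beta\max_j\dist(qt_j/\pi,\Z).
\end{equation}

The nodes of $S$ are the numbers $j\Delta t+s_l$ with $0\le j<r$ and $1\le l\le M$, where $\Delta t=T/r$ and the $s_l$ are the nodes of one step. Let $K$ be a positive integer. Divide $(\R/\Z)^{M+1}$ into $rK^{M+1}$ boxes with sides $\frac1{rK},\frac1K,\dots,\frac1K$. Among the first $rK^{M+1}+1$ multiples of the vector $\frac{q_0}{\pi}(\Delta t,s_1,\dots,s_M)$, two lie in the same box. Their difference gives an integer $q$ with
\[
 q_0\le q\le q_0rK^{M+1},\qquad \dist(qt/\pi,\Z)\le2/K\quad\text{for every node } t .
\]
Fix $K$ so large that~\eqref{eq:recurrence} is at most $a/4$. Since $|u_\ell(0)-u_\ell(q)|\ge3a/4$, we have $|z_\ell-u_\ell|\ge a/4$ at $0$ or at $q$. If $n\ge C^Mr$ with $C$ large, then $q<N$, and Lemma~\ref{lem:amplitudes}(a) gives $\Err(S)\ge a/8$.
\end{proof}

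\begin{remark}[Superconvergence is not inherited]
For Strang and Yoshida splitting, and for the approximated qHOP and Magnus-2 with fixed $M$, the number $\beta$ does not depend on $r$. In the setting of Theorem~\ref{thm:fixed}, none of these methods converges in operator norm uniformly in $n$. This is consistent with the orders observed in~\cite{LZ}, which were measured on a fixed grid and a fixed initial state.
\end{remark}

\subsection{Arbitrary nodes}

For a function $g$ on $\Z$ and an integer $p\ge1$, define the seminorm
\[
 \|g\|_{2p}=\Bigl(\frac1{N^2}\sum_{0\le q,q'<N}|g(q-q')|^{2p}\Bigr)^{1/(2p)} .
\]
Each difference $q-q'$ occurs at most $N$ times. Hence, with constants independent of $p$,
\begin{equation}\label{eq:decay}
 |g(q)|\le \frac{C}{1+|q|}\ \text{ for all } q\quad\Longrightarrow\quad\|g\|_{2p}\le Cn^{-1/(2p)}.
\end{equation}
We also need two classical facts. They are the Hardy--Littlewood majorant property for even exponents and the moment inequality behind~\cite{Mont,Welch}.

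\begin{lemma}\label{lem:moments}
Let $g(q)=\sum_{j=1}^mc_je^{iq\theta_j}$ with $\theta_j\in\R$.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item If $|c_j|\le c_j'$ for all $j$, then $\|g\|_{2p}\le\|\sum_jc_j'e^{iq\theta_j}\|_{2p}$.
\item $\|g\|_{2p}\ge|g(0)|\sqrt{p/(e(m+p))}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expand $|g|^{2p}$ and use $\sum_{q,q'}e^{i(q-q')\theta}=|\sum_qe^{iq\theta}|^2\ge0$.

(b) The function $g^p$ is a combination of at most $\binom{m+p-1}{p}\le(e(m+p)/p)^p$ exponentials. This bounds the rank of the $N\times N$ matrix $Y=(g(q-q')^p)$. Now use $|\operatorname{tr}Y|^2\le\operatorname{rank}(Y)\sum_{q,q'}|Y_{qq'}|^2$.
\end{proof}

\begin{theorem}[Lower bound for arbitrary nodes]\label{thm:lower}
Under Assumption~II, let $S$ have $m$ nodes, and let $p\ge1$ be any integer. The constants below do not depend on $p$.
\begin{enumerate}[label=\upshape(\roman*)]
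\item \textbf{Forward formulas.} If $T\le T_0$ and $S$ is forward, then
\begin{equation}\label{eq:lower}
 \Err(S)\ge c\sqrt{\frac{p}{m+p}}-Cn^{-1/(2p)} .
\end{equation}
The nodes and weights may depend on $V$ and $n$.
\item \textbf{Signed formulas.} Suppose that $T|\ell|^2\notin2\pi\Z$ for some $\ell\in\cL$. Let the nodes and weights be real, with $\sum_j|b_j|\le\beta$. If they give error at most $\epsilon\in(0,\frac12]$ for every potential $\theta V$ with $-1\le\theta\le1$, then~\eqref{eq:lower} holds with $\epsilon\log(1/\epsilon)$ on the left.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part \textup{(i)}.}
The point is that the terms of higher degree in $V$ cannot cancel the linear term. For $\ell\in\cL$, put
\[
 g_\ell(q)=|\widehat V_\ell|\sum_{j=1}^mb_je^{2iqt_j\,\ell\cdot v},
\]
and choose $\ell$ for which $\|g_\ell\|_{2p}$ is largest. Let $z^{(s)}_\ell$ be the part of $z_\ell$ of degree $s$ in $V$. By~\eqref{eq:Bt},
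\[
 z_\ell^{(s)}(q)=\sum_{\ell_1+\dots+\ell_s=\ell}\ \sum_{j_1,\dots,j_s}\vartheta\,
 \prod_{a=1}^s|\widehat V_{\ell_a}|\,b_{j_a}e^{2iqt_{j_a}\ell_a\cdot v},
\]
where $\vartheta$ depends on the summation indices but not on $q$, and $|\vartheta|\le1$. Apply Lemma~\ref{lem:moments}(a), and note that $\ell_1$ is determined by $\ell_2,\dots,\ell_s$. Since $|g_{\ell_a}|\le T|\widehat V_{\ell_a}|$, we obtain
\[
 \|z_\ell^{(s)}\|_{2p}\le\sum_{\ell_1+\dots+\ell_s=\ell}\|g_{\ell_1}\cdots g_{\ell_s}\|_{2p}
 \le(T\|V\|_W)^{s-1}\|g_\ell\|_{2p}\le5^{1-s}\|g_\ell\|_{2p}.
\]

Up to a unimodular constant, $z^{(1)}_\ell$ is $g_\ell$ with $b_j$ replaced by $b_je^{it_j|\ell|^2}$. Since $|e^{it_j|\ell|^2}-1|\le\frac14$, Lemma~\ref{lem:moments}(a) gives $\|z_\ell^{(1)}\|_{2p}\ge\frac34\|g_\ell\|_{2p}$. Combining these bounds with Lemma~\ref{lem:moments}(b),
\[
 \|z_\ell\|_{2p}\ge\frac12\|g_\ell\|_{2p}\ge\frac T2\min_{\ell'\in\cL}|\widehat V_{\ell'}|\,\sqrt{\frac p{e(m+p)}} .
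\]
On the other hand, Lemma~\ref{lem:amplitudes}(a),(b) and~\eqref{eq:decay} give $\|z_\ell\|_{2p}\le\Err(S)+Cn^{-1/(2p)}$.

\medskip\noindent\emph{Part \textup{(ii)}.}
We may assume $n>4\ell_*$. Fix $|q|<N$. Let $f(\theta)$ be the entry of the grid operator $e^{iTA_0}(S-e^{-iTH})$ from $e_{qv}$ to $e_{qv+\ell}$, for the potential $\theta V$. Then $|f|\le\epsilon$ on $[-1,1]$, and the $s$-th Taylor coefficient of $f$ is at most $2(\beta\|V\|_W)^s/s!$ in modulus. So a Taylor polynomial of degree $O(\log(1/\epsilon))$ is bounded by $2\epsilon$ on $[-1,1]$. Bernstein's inequality for polynomials gives $|f'(0)|\le C\epsilon'$, where $\epsilon'=\epsilon\log(1/\epsilon)$. This says that
\[
 g(q):=\sum_jb_je^{it_j(2q\,\ell\cdot v+|\ell|^2)}=\int_0^Te^{it(2q\,\ell\cdot v+|\ell|^2)}\,dt+O(\epsilon'),\qquad |q|<N .
\]
The integral is $O(1/(1+|q|))$, and by hypothesis it is nonzero at $q=0$. Thus $\|g\|_{2p}\le C\epsilon'+Cn^{-1/(2p)}$ and $|g(0)|\ge c-C\epsilon'$. Lemma~\ref{lem:moments}(b) completes the proof.
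\end{proof}

Take $p=1$ in~\eqref{eq:lower} and compare with Theorem~\ref{thm:best}. For $T\le T_0$ and fixed $\kappa>1$, the least error of a forward formula with at most $m$ nodes is of exact order $m^{-1/2}$ when $Cm\le n\le m^\kappa$. In terms of cost, the two theorems give the following.

\begin{corollary}[Optimal number of propagations]\label{cor:cost}
Under Assumption~II, let $T\le T_0$, and let $m(n,\epsilon)$ be the least number of nodes of a forward formula with error at most $\epsilon$. There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $\kappa=\log n/\log(1/\epsilon)$,
\begin{align*}
 m(n,\epsilon)&\asymp n &&\text{if }1\le\kappa\le2,\\
 c\,\kappa\,\epsilon^{-2}\le m(n,\epsilon)&\le C\min\{\kappa^2,\log n\}\,\epsilon^{-2}&&\text{if }\kappa\ge2 .
\end{align*}
In particular, for fixed $\epsilon\le\epsilon_0$, the number $m(n,\epsilon)$ is of exact order $\log n$ as $n\to\infty$.
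\end{corollary}

\begin{proof}
If $\kappa\le2$, then $\epsilon\le n^{-1/2}$, and~\eqref{eq:lower} with $p=1$ gives $m\ge cn$. If $\kappa\ge2$, take $p=\lfloor\kappa/2\rfloor\ge\kappa/4$. Then $n^{-1/(2p)}\le\epsilon$, so $p/(m+p)\le C\epsilon^2$. For small $\epsilon$ this gives $m\ge c\kappa\epsilon^{-2}$.

Remark~\ref{rem:strang} gives $m(n,\epsilon)\le Cn$ whenever $\kappa\ge1$. For $\kappa\ge2$, let $m=\lceil C\min\{\kappa^2,\log n\}\epsilon^{-2}\rceil$ with $C$ large. If $m>n$, the bound $Cn$ suffices. If $m\le n$, apply Theorem~\ref{thm:best} and use $\log n/\log m\le\kappa$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The two parameters of the approximated qHOP act very differently in operator norm. Under Assumption~I, adding Gauss nodes gives convergence at a cost of $n^{o(1)}$ propagations. Under Assumption~II and for short times, adding steps at fixed $M$ costs at least $cn$ propagations, while the best forward formula costs of order $\log n$.

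Several questions remain. For Gauss nodes at a small fixed accuracy, our bounds on $M$ are $c\log n$ from Theorem~\ref{thm:fixed} and $\exp(C(\log n)^{2/3})$ from Theorem~\ref{thm:qhop}. We do not know the true order. The constant $c$ obtained from Vinogradov's estimate is very small, so the upper bound is an asymptotic statement and does not predict running times. When $n$ grows faster than every power of $1/\epsilon$, the bounds of Corollary~\ref{cor:cost} can differ by a factor of order up to $\log(1/\epsilon)$. We have not proved lower bounds for SEM, or for formulas in which $\sum_j|b_j|$ is unbounded.

\appendix
\section{A smooth parametrization of the Legendre zeros}\label{app:nodes}

We prove Lemma~\ref{lem:nodes} by inverting a nonoscillatory phase function for $P_M$. See~\cite{BR} for such phase functions and their use in computing Gauss rules.

Stieltjes' integral~\cite[Sections~4.8 and~8.5]{Szego} states that, for $0<\theta<\pi$,
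\[
 P_M(\cos\theta)=\frac2\pi\im\Bigl\{e^{i(M+1)\theta}\int_0^1\frac{t^M\,dt}{(1-t)^{1/2}(1-te^{2i\theta})^{1/2}}\Bigr\}.
\]
Put $u=1-t$ and $\zeta_\pm=1-\frac u2\pm\frac{iu}2\cot\theta$, so that $1-te^{2i\theta}=(1-e^{2i\theta})\zeta_+$. Let $I_\pm(\theta)$ be the mean of $\zeta_\pm^{-1/2}$ for the probability density on $[0,1]$ proportional to $u^{-1/2}(1-u)^M$. Then
\begin{equation}\label{eq:stieltjes}
 P_M(\cos\theta)=\frac{c_M}{\sqrt{\sin\theta}}\,\im\bigl\{e^{i(\rho\theta+\pi/4)}I_+(\theta)\bigr\},
\end{equation}
where $c_M=\frac{\sqrt2}{\pi}\int_0^1u^{-1/2}(1-u)^Mdu$ satisfies $c_M^2=\frac2{\pi\rho}(1+O(1/M))$.

\medskip\noindent\emph{Analytic continuation.}
Let $\theta=a+ib$ with $0<a<\pi$ and $|b|<\delta(a)/4$. We have
\[
 \cot\theta=\frac{\sin2a-i\sinh2b}{\cosh2b-\cos2a}.
\]
If $\delta(a)\le\pi/4$, then $|\sinh2b|\le|\sin2a|$. Otherwise $\cos2a\le0$, and $|\im\cot\theta|\le\tanh(\pi/4)<2/3$. In both cases $|\im\cot\theta|\le|\re\cot\theta|+2/3$. It follows that $\re\zeta_\pm+|\im\zeta_\pm|\ge1/6$ for $0\le u\le1$, so $\zeta_\pm$ stays a fixed distance from $(-\infty,0]$. Thus $I_\pm$ are holomorphic in this region, and $|\zeta_\pm^{-1/2}-1|\le Cu/\delta(a)$. The mean of $u$ is $1/(2M+3)$, so
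\[
 I_\pm(\theta)=1+O\bigl(1/(M\delta(a))\bigr).
\]

Where $M\delta(a)$ exceeds a large constant, we may therefore define
\[
 \eta(\theta)=\frac1{2i\rho}\log\frac{I_+(\theta)}{I_-(\theta)}=O\Bigl(\frac1{M^2\delta(a)}\Bigr).
\]
For real $\theta$ we have $I_-=\overline{I_+}$, so $\eta$ is real. Cauchy's estimate gives $\eta'=O((M\delta(\theta))^{-2})$ there. Hence $\theta+\eta(\theta)$ is increasing, and~\eqref{eq:stieltjes} becomes
\begin{equation}\label{eq:phase}
 P_M(\cos\theta)=\frac{c_M|I_+(\theta)|}{\sqrt{\sin\theta}}\,\sin\Bigl(\rho(\theta+\eta(\theta))+\frac\pi4\Bigr).
\end{equation}

\medskip\noindent\emph{Inversion.}
Take $j_0$ large. Fix a real $\bar\phi\in[\phi_{j_0},\pi-\phi_{j_0}]$ and write $\delta=\delta(\bar\phi)$. The disc $|\theta-\bar\phi|<\delta/5$ lies in the region above, and $|\eta|<\delta/100$ on it. By Rouch\'e's theorem, for $|\phi-\bar\phi|<\delta/9$ the equation $\theta+\eta(\theta)=\phi$ has exactly one solution $\Theta(\phi)$ with $|\Theta(\phi)-\bar\phi|<\delta/6$. This solution is holomorphic in $\phi$, and it extends the real inverse of $\theta+\eta(\theta)$.

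Define $X=\cos\Theta$. On the disc $|\phi-\bar\phi|<\delta/9$ we have $\Theta(\phi)=\phi+O(M^{-2}\delta^{-1})$, and the sine is $O(\delta)$ nearby. So $X(\phi)=\cos\phi+O(M^{-2})$ on that disc. Cauchy's estimate with radius $\delta/10$ proves (a).

\medskip\noindent\emph{Zeros and weights.}
Note that $\phi_{M+1-j}=\pi-\phi_j$ and $\rho\phi_j+\pi/4=j\pi$. By~\eqref{eq:phase}, $X(\phi_j)$ is a zero of $P_M$ for $j_0\le j\le M+1-j_0$. The normalized Gauss weight at a zero $\cos\theta$ is $(\partial_\theta P_M(\cos\theta))^{-2}$. At $\theta=\Theta(\phi_j)$ this equals
\[
 \frac{\sin\theta}{c_M^2\rho^2|I_+|^2(1+\eta')^2}
 =\frac{\pi}{2\rho}\sin\phi_j\,\Bigl(1+O\Bigl(\frac1{M\delta(\phi_j)}\Bigr)\Bigr),
\]
which proves (b). These weights add up to $\frac12\int_0^\pi\sin\phi\,d\phi+O(1/M)=1+O(1/M)$. All Gauss weights are positive and their sum is $1$, so (c) follows. \qed

\end{document}
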